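# Can an RNN of Fixed Size Be Fractionally Integrated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2020) argue that a recurrent network driven by white noise has short memory, and they add a fractional filter to remove this limitation. We show that a plain ReLU RNN of fixed size can carry out the untruncated filtering itself. For every $d\in(0,1/2)$, it has a stationary solution $y_t=X_t+D_t-D_{t-1}$, where $X$ is the ARFIMA$(0,d,0)$ series built from the network's own Gaussian noise and $D$ is stationary with all moments finite. The partial sums of $y$ and $X$, which have order $n^{1/2+d}$, therefore agree up to $O(1)$. Only one bias depends on $d$. A variant with bounded activation has fractional Brownian motion as its scaling limit, although it meets the hypotheses of their short memory theorem. Two lower bounds show that $D$ cannot be made bounded and that $y$ cannot be made strongly mixing.

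## 1. Introduction

Fractional integration is the standard statistical model of long memory, and recurrent networks are a standard model of sequences. Zhao et al. (2020) compared the two by feeding a network its own output plus independent noise. They concluded that RNN and LSTM have short memory. They then proposed networks that read their past through the weights of $(1-B)^d$, truncated in practice at lag 100.

There is a good reason to think that such an addition is necessary. The fractional filter has infinite Hankel rank, and its usual Markov representation is infinite-dimensional. A Markov chain on the integers can have non-summable autocovariances because of rare long excursions. But its distant blocks are nearly independent, so its aggregated behavior is unlike that of a fractionally integrated series.

Can an RNN of fixed size be fractionally integrated? We prove that it can, up to a telescoping error. The network converts its noise to bits, stores an ever-growing bank of filters in the digits of finitely many units, and updates the slow filters rarely.

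Turing completeness of RNNs does not give this result, because it assumes discrete inputs. A continuous map cannot convert Gaussian inputs to exact bits in bounded time, and one inexact bit can corrupt the entire stored past. In fact, on its worst bounded noise path, no finite continuous network improves on the order of error of the zero network. Our network waits a random time for each bit and later makes up the delay.

Our contributions are the following.

- We construct one ReLU RNN that reproduces ARFIMA$(0,d,0)$, and a whole class of long memory linear processes, with cumulative error $O(1)$.
- We show that $O(\log^2(1/\delta))$ units reduce the error to $\delta$ for sums over windows of every length at once.
- We give an RNN with bounded continuous activation whose partial sums converge to fractional Brownian motion. It is a counterexample to Theorem 1 and Corollary 1 of Zhao et al.
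- We prove two lower bounds that hold for every continuous finite-dimensional recurrent network.

### 1.1 Related Work

**Short memory of recurrent networks.** Greaves-Tunnell & Harchaoui (2019) found empirically that trained networks do not turn white noise into long memory. Zhao et al. (2020) proposed geometric ergodicity as the explanation, and Goswami et al. (2026) carried their approach over to echo state networks. Li et al. (2021) and Wang et al. (2024) proved related limitations for stable approximation.

**Finite approximations of fractional filters.** Carmona & Coutin (1998) represent fractional processes as mixtures of exponential filters. Quadrature of such mixtures gives algorithms whose storage grows with the horizon (Schädle et al., 2006; Beylkin & Monzón, 2010). The closest result to ours is due to Song (2026): a linear recurrence needs $\Theta(\log^2(1/\delta))$ states to forecast ARFIMA one step ahead with excess risk $\delta$. A stable linear recurrence driven by white noise still misses the $n$-step sums of ARFIMA by order $n^{1/2+d}$. We know of no earlier finite network that improves this order, and we reduce it to $O(1)$. For long memory through return times, see Carpio & Daley (2007).

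**Analog computation and signal processing.** Several of our components are borrowed. Stack encodings and the use of a real weight as advice are due to Siegelmann & Sontag (1994; 1995), and two-phase clocking appears in Branicky (1995). That digitization needs unbounded time, and that a stoppable clock is a remedy, are familiar in circuit design (Marino, 1981; Chapiro, 1984). Our converter is a sigma-delta modulator (see Daubechies & DeVore, 2003). Updating level $j$ every $2^j$ steps follows Voss's generator of $1/f$ noise (Gardner, 1978). Abadie et al. (2026) also spread the layers of a deep network over recurrent steps.

## 2. Memory Property of Fixed-Size RNNs

### 2.1 Background

Throughout, $\varepsilon_t$ are i.i.d. $N(0,1)$, $d\in(0,1/2)$ and $H=d+1/2$. We write $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|_2$ for the $\ell^2$ norm. A stationary series has *long memory* if its autocovariances satisfy $\sum_k\gamma(k)=\infty$.

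**Definition 1.** The class $\mathcal G_d$ consists of the functions
$$G(u)=\int_{(0,\infty)}(1-e^{-ux})\,\nu(dx),\qquad u\ge0,$$
where $\nu$ is a positive measure and $G(u)\le2u^d$ for $u\ge1$. We put $G(u)=0$ for $u<0$. The *target* of $G$ is
$$X_t=\varepsilon_t+\sum_{k\ge1}\psi_k\varepsilon_{t-k},\qquad \psi_k=\Delta G(k):=G(k)-G(k-1).\tag{1}$$

The ARFIMA series $(1-B)^{-d}\varepsilon_t$ is such a target. Its coefficients are
$$\psi_k=\frac{\Gamma(k+d)}{\Gamma(d)\,k!}=\frac{\sin\pi d}{\pi}\int_0^1\lambda^{k+d-1}(1-\lambda)^{-d}\,d\lambda .$$
Summing and substituting $\lambda=e^{-x}$ gives the required form. The bound on $G$ follows from monotonicity and $G(k)\le(k+1)^d/\Gamma(1+d)$.

**Definition 2.** A random sequence $(R_t)$ is *tame* if $\sup_T T^{-1}\sum_{t=1}^TE|R_t|^p<\infty$ for every $p\ge1$.

By the Borel–Cantelli lemma, a tame sequence is almost surely $O(t^\eta)$ for every $\eta>0$.

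### 2.2 RNN Process

We use the closed-loop model of Zhao et al., with $h_t\in\mathbb R^q$ and scalar output:
$$h_t=\phi(W_{hh}h_{t-1}+W_{hy}y_{t-1}+b_h),\qquad z_t=g(W_{zh}h_t),\qquad y_t=z_t+\varepsilon_t.\tag{2}$$
In a *ReLU RNN*, $\phi(x)=\max(x,0)$ and $g$ is the identity. The *zero start* is $h_0=0$, $y_0=0$. In that case we set $\varepsilon_t=0$ for $t\le0$ in (1).

**Definition 3.** A *stationary solution* is a stationary sequence $(h_t,\varepsilon_t)_{t\in\mathbb Z}$ that satisfies (2), with each $\varepsilon_t$ independent of the past. It is *reachable* if its law is a weak limit point, as $T\to\infty$, of the zero-start trajectory shifted by a uniform time in $\{1,\dots,T\}$.

These requirements prevent long memory from being planted in the initial state.

### 2.3 Fractional Integration by an RNN

**Theorem 1.** *There is a ReLU RNN, with a fixed number of units and all parameters fixed except one bias, that has the following property. For every $d$ and every $G\in\mathcal G_d$, the bias can be chosen so that:*

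*(a) From the zero start, $\sum_{s\le t}(y_s-X_s)$ is tame.*

*(b) Reachable stationary solutions exist. Each of them, and also some ergodic stationary solution, satisfies*
$$y_t=X_t+D_t-D_{t-1}\tag{3}$$
*for a jointly stationary process $D$ with all moments finite and $\|D_0\|_2\le C(d)$.*

The network thus inherits the aggregated behavior of its target.

**Corollary 1.** *For the ARFIMA target, these solutions satisfy*
$$\sum_{|k|\le n}\gamma_y(k)=\sum_{|k|\le n}\gamma_X(k)+O(1)\sim c_d\,n^{2d},\qquad c_d>0,$$
*so they have long memory. The process $n^{-H}\sum_{t\le ns}y_t$, $s\in[0,1]$, converges weakly to a positive multiple of fractional Brownian motion with index $H$.*

**Corollary 2.** *For $G\in\mathcal G_d$ and $0<\delta<1/2$, some ReLU RNN with at most $C(d)\log^2(1/\delta)$ units has an ergodic stationary solution with*
$$\Big\|\sum_{t=1}^n(y_t-X_t)\Big\|_2\le\delta\quad\text{for every }n\ge1.$$

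The short memory conclusion of Zhao et al. therefore cannot be extended to unrestricted ReLU weights. Their Corollary 1 asserts it for all weights when $\phi$ and $g$ are bounded and continuous. A simplified version of our network lies in that class.

**Theorem 2.** *Let $\phi(x)=\min(\max(x,0),1)$. For every $d$ there is a network (2), with size independent of $d$ and with bounded continuous $g$, that has reachable stationary solutions. For each of them, $n^{-H}\sum_{t\le ns}y_t$ converges weakly to a positive multiple of fractional Brownian motion with index $H$, and $\sum_k|\gamma_y(k)|=\infty$.*

The gap in their proof is the irreducibility step. It assigns a positive density to the vector $(\varepsilon_t,0)$, whose hidden coordinates receive no noise.

### 2.4 Lower Bounds

**Theorem 3.** *Let $X$ be the ARFIMA target. Consider any network $s_t=f(s_{t-1},y_{t-1})\in\mathbb R^q$, $y_t=g(s_t)+\varepsilon_t$, with $f$ and $g$ continuous.*

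*(a) There is $c=c(q,d)>0$ such that, from the zero start or in any stationary solution, the following event has positive probability for all large $n$:*
$$\max_{1\le t\le n}|\varepsilon_t|\le2\quad\text{and}\quad\max_{1\le t\le n}\Big|\sum_{s=1}^t(y_s-X_s)\Big|\ge c\,n^{1+d}.$$

*(b) If $y$ is strongly mixing in a stationary solution, then $\liminf_n n^{-H}\|\sum_{t=1}^n(y_t-X_t)\|_2>0$.*

By (a), no finite RNN or LSTM satisfies (3) with $D$ bounded. By (b), no aperiodic positive Harris recurrent network satisfies (3) with $D\in L^2$, however slowly it converges. All proofs are in Appendix A.

## 3. A Fractionally Integrating RNN

### 3.1 Piecewise Linear Systems

Call a map *PL* if it is continuous and piecewise affine with finitely many pieces. A *PL system* is a recursion $s_t=\Phi(s_{t-1},u_t,\alpha)$ with $s_0=0$, where $\Phi$ is PL and $\alpha\in[0,1]$ is a constant. One coordinate $o_t$ of $s_t$ is its output.

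**Lemma 1.** *For each $\Phi$ there are $m\ge1$ and a ReLU RNN, containing $\alpha$ only as one bias, that runs $m$ interleaved copies of the system from the zero start. Copy $r\in\{1,\dots,m\}$ has inputs $u_n=\varepsilon_{r+(n-1)m}$, and $z_{r+nm}$ is $m$ times its output $o_n$ for $n\ge0$.*

### 3.2 The Digital Filter

A *real-time machine* is a multitape Turing machine with an infinite read-only advice tape. In round $n$ it receives $b_n\in\{-1,1\}$, makes a bounded number of steps, and emits $w_n\in\{-1,0,1\}$.

**Lemma 2.** *There is one real-time machine such that every $G\in\mathcal G_d$ has an advice tape with the following property. Suppose that the random signs $b_n$ satisfy*
$$\Big\|\sum_nc_nb_n\Big\|_p\le C_p|c|_2\tag{4}$$
*for all $p\ge2$ and all finitely supported real sequences $c$. Then $\sum_{k\le n}w_k-\sum_{k\le n}G(n-k)b_k$ is tame, with bounds that depend only on $d$ and $(C_p)$.*

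We encode the machine as Siegelmann & Sontag do. Each tape is two stacks, and a binary stack $(a_i)$ is the number $\sum_i(2a_i+1)4^{-i}$. The control state is a vector of zeros and ones. One step is then affine on each of finitely many disjoint closed boxes.

Hence one round is a PL map $F(\sigma,b,\alpha)$ with values in a cube $[0,1]^k$. It is correct whenever $\sigma$ is a valid configuration and $b=\pm1$. The initial configuration is $\sigma=0$, and the first step loads the advice code $\alpha$. The last emitted symbol is a linear function $w(\sigma)$.

### 3.3 The Clocked Cell

The cell connects this machine to Gaussian inputs. Its state consists of a phase $\theta\in\mathbb R/20\mathbb Z$, a time credit $Q\ge0$, an input accumulator $A$, a latch $b\in[-1,1]$, two configurations $\sigma,\tilde\sigma$, and the output $o$.

Let $\operatorname{clip}(x,a)=\max(-a,\min(x,a))$, applied coordinatewise, and define gates
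$$\chi_a=\big(1-\operatorname{dist}(\theta,[a,a+1]+20\mathbb Z)\big)_+.$$
On input $u$, the update is
$$\begin{cases}
v=\min\{1-\min(\chi_4,\,2-2|b|),\ Q+\tfrac12\},\\
\rho=\text{length of }[\theta,\theta+v]\cap([16,17]+20\mathbb Z),\\
\theta'=\theta+v,\qquad Q'=Q+\tfrac12-v,\\
A'=A+u-\operatorname{clip}(b,\rho),\\
b'=\operatorname{clip}\big(b+\operatorname{clip}(\operatorname{clip}(A,1)-b,\,2\chi_0)+\operatorname{clip}(3b+\operatorname{clip}(u,1),\,\chi_4),\ 1\big),\\
\tilde\sigma'=\tilde\sigma+\operatorname{clip}(F(\sigma,b,\alpha)-\tilde\sigma,\,\chi_8),\\
\sigma'=\sigma+\operatorname{clip}(\tilde\sigma-\sigma,\,\chi_{12}),\\
o'=40\operatorname{clip}(w(\sigma),\rho).
\end{cases}\tag{5}$$

One turn of the phase is a *cycle*, and it proceeds as follows.

| Phase | Action |
|---|---|
| $[0,1]$ | Copy the clipped accumulator into the latch |
| $[4,5]$ | Wait until the latch equals $\pm1$ |
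| $[8,9]$ | Compute the next configuration |
| $[12,13]$ | Store it |
| $[16,17]$ | Subtract the bit from $A$ and emit the output |

The credit $Q$ holds the average pace at one cycle per 40 steps, and lets the clock run faster after a wait.

We store $\theta$ as a point on a closed polygon in $\mathbb R^2$, with $\theta=0$ at the origin. Then (5) is Lipschitz and PL on a finite union of closed polyhedra. Each coordinate function $f$ extends to a PL function on the whole space by $x\mapsto\min_{x'}\{f(x')+\Lambda|x-x'|_\infty\}$ for large $\Lambda$. So (5) is a PL system.

Let the inputs $u_t$ be i.i.d. $N(0,1)$, with sums $W_t$ and filtration $\mathcal F_t$. Let $\Theta_t$ be the total advance of the phase, and let $\tau_n=\min\{t:\Theta_t\ge20n\}$. Cycle $n$ runs from $\tau_{n-1}$ to $\tau_n$.

**Lemma 3.** *In cycle $n$ the latch settles at a value $b_n\in\{-1,1\}$. The cell performs round $n$ of the machine exactly, subtracts $b_n$ from $A$, and outputs $40w_n$ in total. Cycle lengths have uniformly exponential tails given the past. The delays $\tau_n-40n$ are nonnegative and have uniformly exponential tails.*

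A moment bound on the conversion error would not suffice, because $\sum_k\psi_k=\infty$. The next lemma supplies the cancellation we need.

**Lemma 4.** *The errors $e_n=b_1+\dots+b_n-W_{40n}$ satisfy $\|\sum_nc_ne_n\|_p\le C_p|c|_2$ for all $p\ge2$. In particular, (4) holds.*

## 4. Conclusion

A ReLU RNN of fixed size can fractionally integrate its own noise for all time, with a cumulative error that has all moments. No finite continuous network can make that error bounded. Finite dimension and Markovian updates therefore do not rule out fractional integration.

The construction uses exact real arithmetic, as the model (2) does, and finely tuned weights. It says nothing about training, where an explicit filter may well be preferable. We have not computed the number of units, and we control sums of autocovariances but not individual lags. Whether a tanh RNN or a standard LSTM can satisfy (3) remains open.

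## A. Detailed Proofs

Constants $C$ may depend on $p$ and $d$, except that those in running times are absolute. For $G\in\mathcal G_d$, the definition and concavity give
$$\nu[x,\infty)\le4x^{-d}\ \ (x\le1),\qquad 0\le\psi_k\le2k^{d-1},\qquad G(m\,\cdot)/m\in\mathcal G_d\ \ (m\ge1).\tag{6}$$
For any nondecreasing $G$ and integers $|a_k|\le\ell$, comparison with $G(k+\ell)-G(k-\ell)$ gives
$$\big|\big(G(k+a_k)-G(k)\big)_{k\in\mathbb Z}\big|_2\le2\ell\,|\Delta G|_2.\tag{7}$$

We also use three standard facts.

*Burkholder's inequality.* Martingale differences satisfy $\|\sum\xi_n\|_p\le C_p(\sum\|\xi_n\|_p^2)^{1/2}$ for $p\ge2$.

*Drift bound* (Hajek, 1982). Let $\xi_n\ge0$ be adapted, with $\xi_0=0$. Suppose its increments have uniformly exponential conditional tails, and conditional mean at most $-1/2$ when $\xi_n\ge R$. Then for every small $\eta>0$ there are $r<1$ and $K>0$ with
$$E[e^{\eta\xi_{n+1}}\mid\text{past}]\le re^{\eta\xi_n}+K\mathbf 1\{\xi_n<R\}.\tag{8}$$
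This follows from $e^x\le1+x+x^2e^{|x|}$, and it gives $\sup_nEe^{\eta\xi_n}<\infty$.

*Invariance principle* (Davydov, 1970). Take a moving average of centered, nondegenerate i.i.d. variables with all moments, whose coefficients are asymptotic to $ck^{d-1}$ with $c>0$. Its partial sum process, divided by $n^H$, converges weakly to a positive multiple of fractional Brownian motion with index $H$.

### A.1 Proof of Lemma 1

Every PL map is a feedforward ReLU network (Arora et al., 2018). Let that of $\Phi$ have $m\ge1$ hidden layers. Add two units with no incoming weights and with biases $1$ and $\alpha$. They vanish at time $0$ and equal $1$ and $\alpha$ afterwards. Pass a copy of the first along the layers, and replace every other bias by a weight from this copy. Each layer now maps zero to zero.

Make all the layers part of $h_t$, with layer $i+1$ reading layer $i$ at the previous time. The network's result $\hat s_t$ is linear in layer $m$. Let $z_t$ be $m$ times its output coordinate. Layer 1 at time $t+1$ reads $\hat s_t$, the two constant units, and $\varepsilon_t=y_t-z_t$. All of these are linear in $(h_t,y_t)$. Thus $\hat s_t=0$ for $t\le m$, and $\hat s_{t+m}=\Phi(\hat s_t,\varepsilon_t,\alpha)$ for $t\ge1$. ∎

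### A.2 Proof of Lemma 2

Put $S_n=\sum_{k\le n}b_k$, $N_n=\sum_{k\le n}G(n-k)b_k$ and $Y_n=\sum_{k\le n}w_k$. By (4), changing $G$ by a sequence of bounded $\ell^2$ norm changes $N_n$ by $O(1)$ in every $L^p$.

**Step 1: discretizing the kernel.** On $J=[2a,4a)$, the Taylor polynomial of $x\mapsto e^{-kx}$ of degree $r-1$ about $3a$ has error at most
$$e^{-3ak}\sum_{l\ge r}(ak)^l/l!\le2^{-r}e^{-ak}.$$
By Carathéodory's theorem, some positive measure with at most $r$ atoms in $J$ has the same moments of orders $0,\dots,r-1$ as $\nu|_J$. Substituting it changes $G(k)$ by at most
$$2^{1-r}\nu(J)e^{-ak}.\tag{9}$$

First move the mass of $[1,\infty)$ to $1/2$, which changes $G(k)$ by at most $4e^{-k/2}$. Then apply (9) to each $J_i=[2^{-i-1},2^{-i})$ with $r=2i+1$. By (6), the $\ell^2$ change from $J_i$ is $O(2^{-i})$. Give each $J_i$ at least one atom, possibly of weight zero.

*Level* $j\ge0$ consists of the $O((j+1)^3)$ atoms in $[2^{-(j+1)^2},2^{-j^2})$. Put $L_j=4(j+2)^2$. Go through the atoms in decreasing order. Round each weight down to a multiple of $2^{-L_j}$, where $j$ is its level, and pass the remainder to the next atom. One such transfer costs $O(2^{-L_j+(j+1)^2/2})$ in $\ell^2$, and these costs are summable.

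We may therefore assume that $G=\sum_jG^{(j)}$, where $G^{(j)}(k)=\sum\omega(1-e^{-kx})$ runs over the atoms $(x,\omega)$ of level $j$. Their total weight is at most $5\cdot2^{d(j+1)^2}$. The advice lists, level by level, each $\omega$ and the first $2L_j$ binary digits of $\lambda=e^{-2^jx}$.

**Step 2: the recursion.** Each atom of level $j$ has a register $U$, initially zero. When $2^j$ divides $n$, add $\omega(U-[\lambda U])$ to a running total $\hat N$, and set
$$U\leftarrow[\lambda U]+S_n-S_{n-2^j}.$$
Here $[\lambda U]$ is a multiple of $2^{-L_j}$ within $2^{1-L_j}$ of $\lambda U$. After this update the atom has contributed $\omega(S_n-U)$ in total.

Since $2^jx\le1$, we have $1-\lambda\ge2^{j-1-(j+1)^2}$. Hence $|U|\le2^{2+(j+1)^2}$, so the advice is precise enough to compute $[\lambda U]$. The accumulated rounding error in $U$ is at most $2^{2+(j+1)^2-L_j}$. Its sum against all the weights is bounded.

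Without rounding, level $j$ contributes $\sum_kG^{(j)}(n'-k')b_k$ by time $n$. Here $n'$ is $n$ rounded down, and $k'$ is $k$ rounded up, to multiples of $2^j$. The increments of $1-e^{-kx}$ have $\ell^2$ norm at most $\sqrt x$. By (4) and (7), replacing $n'-k'$ by $n-k$ therefore costs at most
$$C\,2^{\,j+d(j+1)^2-j^2/2}$$
in $L^p$. This is summable because $d<1/2$. Also, (6) gives $|G(\cdot+k)-G(\cdot)|_2\le Ck^H$ for the original kernel. We conclude that
$$\|\hat N_n-N_n\|_p\le C,\qquad\|\hat N_n-\hat N_{n-k}\|_p\le Ck^H.\tag{10}$$

**Step 3: the schedule.** Let $2^{j(n)}$ be the largest power of two dividing $n$. *Job* $n$ updates levels $0,\dots,j(n)$, and each level adds its block sum to a counter held by the next level. The levels are stored consecutively on one tape. The fractional part of $\hat N$ is on another tape, leading digit first, and the job changes only its first $2L_{j(n)}$ digits. So the job produces the integer $\lfloor\hat N_n\rfloor-\lfloor\hat N_{n-1}\rfloor$ within
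$$\kappa_n=C(1+j(n))^C$$
steps. An interval $I$ contains at most $2^{-j}|I|+1$ multiples of $2^j$. Removing an element with largest $j(n)$ shows that
$$\sum_{n\in I}\kappa_n\le C|I|+\max_{n\in I}\kappa_n.$$

The machine works in batches. Set $n_0=0$ and $n_1=1$. During rounds $(n_r,n_{r+1}]$ it does jobs $(n_{r-1},n_r]$, while writing the newly arriving bits on a spare tape. It adds the positive and the negative results in two binary counters and subtracts one from the other. It then counts the difference down, emitting one signed unit at a time. Round $n_{r+1}$ is the round in which it finishes, and in all rounds without such an emission $w_n=0$.

Binary carries have constant amortized cost. The batch therefore takes $O(\sum\kappa_n+|\hat N_{n_r}-\hat N_{n_{r-1}}|)$ steps, and it emits at most $|\hat N_{n_r}-\hat N_{n_{r-1}}|+1$ units. With a large enough absolute number of steps per round,
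$$n_{r+1}-n_r\le\tfrac1{16}(n_r-n_{r-1})+\max_{n_{r-1}<n\le n_r}\kappa_n+2|\hat N_{n_r}-\hat N_{n_{r-1}}|+4.\tag{11}$$

**Step 4: the delay.** With $\kappa_0=0$, define
$$R_n=\max_{0\le k\le n}\big(\kappa_{n-k}+4|\hat N_n-\hat N_{n-k}|-k/32\big)\ge1.$$
To see that $R$ is tame, give half of $k/32$ to each of the two terms. For the first,
$$\sum_{n\le T}\max_k(\kappa_{n-k}-k/64)_+^p\le C\sum_{n\le T}\kappa_n^{p+1}\le CT.$$
For the second, (10) with an exponent $s>p$ gives
$$E(4|\hat N_n-\hat N_{n-k}|-k/64)_+^p\le C_sk^{p-s(1-H)},$$
which is summable in $k$ when $s$ is large.

Fix $n\in(n_r,n_{r+1}]$ with $r\ge1$. Put $k_i=n-n_{r-i}$ for $0\le i\le r$, and $k_{-1}=k_{r+1}=0$. By (11), and by $n_1-n_0=1$ when $i=r$,
$$k_i\le k_{i-1}+k_{i+1}/8+6R_n.$$
Hence $\Sigma=\sum_{i=0}^r2^{-i}k_i$ satisfies $\Sigma\le\frac34\Sigma+12R_n$, which gives $k_1\le96R_n$. Since $Y_n$ lies between $\lfloor\hat N_{n-k_1}\rfloor$ and $\lfloor\hat N_{n-k_0}\rfloor$, we get $|Y_n-\hat N_n|\le1+R_n$. Together with (10), this proves the lemma. ∎

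### A.3 Proof of Lemma 3

**Correctness.** Since $0\le v\le1$, each cycle visits every interval in the table. At the last visit to $[4,5]$ we have $v>0$, so $|b|>1/2$. Then $3b+\operatorname{clip}(u,1)$ has the sign of $b$ and modulus above $1/2$, so $b'=\pm1$. This value $b_n$ persists until $\theta>19$.

While $\theta\in(7,10)$, both $\sigma$ and $b$ are constant. A visit to $[8,9]$ sets $\tilde\sigma=F(\sigma,b_n,\alpha)$ exactly, overwriting any partial update. Later steps of the cycle leave $\tilde\sigma$ unchanged. In the same way, a visit to $[12,13]$ sets $\sigma=\tilde\sigma$. Finally, $\rho$ vanishes unless $\theta\in(15,17)$, and it sums to one over the cycle. This gives the claims about $A$ and the output.

**Length.** A cycle has at most 20 steps with $v=1$, and at most 42 steps with $v=Q+\frac12<1$. In every other step, $\theta\in(3,5]$ and $|b|<1$. At most one of these starts in $(3,4)$, because there $v\ge1-\chi_4=4-\theta$.

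From $[4,5]$, the latch becomes $\pm1$ if $|u|\ge1$ and $ub\ge0$. This has conditional probability above $1/7$. So the length is stochastically at most $63$ plus a geometric variable of mean $7$.

**Delay.** Since $Q_t=t/2-\Theta_t\ge0$, we have $\tau_n\ge40n$. If $\tau_n-40n\ge46$, then $Q_{\tau_n}\ge22$, and the credit does not limit the speed in the next cycle. That cycle has conditional mean length at most $28$, so the delay has drift at most $-12$. Now apply (8). ∎

### A.4 Proof of Lemma 4

Put $a_n=A_{\tau_n}=W_{\tau_n}-(b_1+\dots+b_n)$, so that $e_n=(W_{\tau_n}-W_{40n})-a_n$. For the first part,
$$\sum_nc_n(W_{\tau_n}-W_{40n})=\sum_tu_t\sum_nc_n\mathbf 1\{40n<t\le\tau_n\}.$$
The coefficient of $u_t$ is $\mathcal F_{t-1}$-measurable. By Lemma 3, its $L^p$ norm is at most $C\sum_{40n<t}|c_n|e^{-(t-40n)/C}$. Burkholder's and Young's inequalities give the bound $C|c|_2$. It remains to treat $a_n$.

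**Drift.** During cycle $n+1$,
$$|A_t-a_n|\le\zeta_n:=1+\sum_{\tau_n<s\le\tau_{n+1}}|u_s|,$$
and $\zeta_n$ has uniformly exponential conditional tails. If $\zeta_n\le|a_n|-1$, then $b_{n+1}=\operatorname{sign}a_n$, and so
$$|a_{n+1}|-|a_n|=\operatorname{sign}(a_n)(W_{\tau_{n+1}}-W_{\tau_n})-1.$$
By Wald's identity, the conditional drift of $|a_n|$ tends to $-1$ uniformly as $|a_n|\to\infty$. Thus (8) holds for $\xi_n=|a_n|$. Put $V(a)=e^{\eta|a|}$, with $\eta$ small enough that also $\sup_n\|V(a_n)\|_p<\infty$.

**Symmetry.** The first step of a cycle overwrites the latch without using it. Hence $(a_n,\theta_{\tau_n},Q_{\tau_n})$ is a Markov chain, with kernel $P$ say. The updates of $\theta,Q,A,b$ commute with changing the signs of $A$, $b$ and $u$. So $P$ preserves the functions that are odd in $a$.

The phase and the credit are determined one step in advance. Thus $\tau_{n+1}-1$ is a stopping time. At that time $\theta_{\tau_{n+1}}$ and $Q_{\tau_{n+1}}$ are known, and $a_{n+1}$ is conditionally $N(A_{\tau_{n+1}-1},1)$. If $|a_n|<R$, this conditional mean is bounded by a constant with probability at least $1/2$. Consequently, for some $\epsilon>0$, the transition law from any state with $|a|<R$ dominates $\epsilon$ times a probability measure that is symmetric in $a$.

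**Contraction.** We use the weighted norm of Hairer & Mattingly (2011). Put $\beta=\epsilon/(2K)$, and let $f$ be odd with $|f|\le1+\beta V$. The symmetric measure integrates $f$ to zero. So (8) gives
$$|Pf|\le\begin{cases}1-\epsilon/2+\beta rV,&|a|<R,\\ 1+\beta rV,&|a|\ge R.\end{cases}$$
Since $V\ge1$, both bounds are at most $r_1(1+\beta V)$ for some $r_1<1$. Iterating on the function $a$ gives
$$\|E[a_n\mid\mathcal F_{\tau_{n-k}}]\|_p\le Cr_1^k.$$
Also $Ea_n=0$, by oddness and $a_0=0$. Therefore
$$a_n=\sum_{k=0}^{n-1}\big(E[a_n\mid\mathcal F_{\tau_{n-k}}]-E[a_n\mid\mathcal F_{\tau_{n-k-1}}]\big).$$
For fixed $k$, the summands are martingale differences in $n$. Burkholder's inequality gives $\|\sum_nc_na_n\|_p\le C|c|_2\sum_kr_1^k$.

Finally, (4) follows from $b_n=W_{40n}-W_{40(n-1)}+e_n-e_{n-1}$. ∎

### A.5 Proof of Theorem 1

Apply Lemma 1 to (5). This fixes $m$ and the network. Given $G$, put $G_1=G(m\,\cdot)/m$ and $G_2=G_1(40\,\cdot)/40$, and let $\alpha$ encode the advice for $G_2$.

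**One copy.** Put $O_t=\sum_{s\le t}o_s$, $M_t=\sum_sG_1(t-s)u_s$ and $N_n=\sum_kG_2(n-k)b_k$. Summation by parts gives
$$40N_n=\sum_kG_1(40(n-k))\,(W_{40k}-W_{40(k-1)})+\sum_k\big[G_1(40(n-k))-G_1(40(n-k-1))\big]e_k.$$
By (7), the first sum is $M_{40n}+O(1)$ in $L^p$. By Lemma 4, the second is $O(1)$ in $L^p$. Lemma 2 now shows that $40Y_n-M_{40n}$ is tame.

For $\tau_n\le t<\tau_{n+1}$,
$$|O_t-M_t|\le Z_n:=40+|40Y_n-M_{40n}|+\sum_{s>40n}|M_s-M_{s-1}|\,\mathbf 1\{s\le\tau_{n+1}\}.$$
The last sum is bounded in every $L^p$, by Hölder's inequality and Lemma 3. So $Z$ is tame, and by the Cauchy–Schwarz inequality
$$\sum_{t\le T}E|O_t-M_t|^p\le\sum_{n\le T}E[(\tau_{n+1}-\tau_n)Z_n^p]\le CT.\tag{12}$$
The same argument applies to $|A_t|+Q_t\le|a_n|+\zeta_n+\tau_{n+1}-40n$. The other coordinates are bounded, so the whole state is tame.

**Part (a).** By time $t\ge m$, copy $r$ has contributed $mO_n$ to $\sum_{s\le t}z_s$, where $n=\lfloor(t-r)/m\rfloor$. Up to a tame error, this equals $\sum_kG(m(n-k))u_k$. The same inputs contribute $\sum_kG(t-r-(k-1)m)u_k$ to $\sum_{s\le t}(X_s-\varepsilon_s)$. The arguments of $G$ differ by less than $2m$, so (7) bounds the difference in every $L^p$. Summing over $r$ shows that $D_t=\sum_{s\le t}(y_s-X_s)$ is tame, uniformly over $\mathcal G_d$.

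**Part (b).** Each hidden layer is a Lipschitz function of one earlier state and input, so $h_t$ is tame. Extend $(h_t,\varepsilon_t,X_t,D_t)$ by zero to $t\le0$, and shift it by a uniform time in $\{1,\dots,T\}$. These laws are tight, and their limit points are stationary. Every reachable solution extends to such a limit point along a further subsequence.

Equations (2) and (3) are closed conditions, so they hold in the limit. The law of $\varepsilon_t$ and its independence of the past also pass to the limit. Fatou's lemma preserves the moment bounds on $D$, as well as the inequalities
$$E\Big(X_t-\varepsilon_t-\sum_{k=1}^K\psi_k\varepsilon_{t-k}\Big)^2\le\sum_{k>K}\psi_k^2.$$
Hence $X$ is the two-sided series (1).

The invariant $\sigma$-field of a two-sided stationary sequence is contained in its past, up to null sets. So in almost every ergodic component, $\varepsilon_t$ is still $N(0,1)$ and independent of the past. The almost sure identities (1)–(3) and the finiteness of all moments persist too. Choose such a component in which $ED_0^2$ is at most its average. ∎

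### A.6 Proof of Corollaries 1 and 2

**Corollary 1.** Use (3), then stationarity, then (3) again. With all sums over $|k|\le n$,
$$\sum\gamma_y(k)=\operatorname{Cov}\Big(y_0,\sum X_k\Big)+O(1)=\operatorname{Cov}\Big(\sum y_k,X_0\Big)+O(1)=\sum\gamma_X(k)+O(1).$$
Moreover $\gamma_X(k)\sim ck^{2d-1}$ with $c>0$ (Hosking, 1981). Since $\|\max_{0\le t\le n}|D_t|\|_2=O(\sqrt n)$, the invariance principle transfers from $X$ to $y$. ∎

**Corollary 2.** Put $d'=(d+\frac12)/2$, and split $\nu$ at a power of two $x_0\le1$. By (6), the part below $x_0$ gives a kernel with
$$G_{\rm slow}(u)\le\min(2u^d,\,Cux_0^{1-d})\le Cx_0^{d'-d}u^{d'}\qquad(u\ge1).$$
So we can choose $x_0$ with $\log(1/x_0)=O(\log(1/\delta))$ and $G_{\rm slow}/\delta\in\mathcal G_{d'}$. Apply Theorem 1 to this kernel and multiply the readout by $\delta$.

For the remaining part, take a power of two $x_1\ge1$ with $x_1\asymp\log(1/\delta)$ and $e^{-x_1}\le\delta$. Move the mass above $x_1$ to $x_1$. Apply (9) with $r=C\log(1/\delta)$ on each of the $O(\log(1/\delta))$ dyadic intervals in $[x_0,x_1)$. This leaves $O(\log^2(1/\delta))$ atoms, and it changes the kernel by a sequence $c$ with $|c|_2\le C\delta$.

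Each atom is implemented by a recursion $\xi_t=e^{-x}\xi_{t-1}+\varepsilon_{t-1}$, which takes two ReLU units. Add all the readouts, and let every part recover $\varepsilon_t$ as $y_t-z_t$. The change of kernel adds $\sum_kc_k\varepsilon_{t-k}$ to $D_t$. Thus (3) holds with $\|D_0\|_2\le C\delta$, and rescaling $\delta$ finishes the proof. ∎

### A.7 Proof of Theorem 2

**The network.** In (5), fix $A=0$, delete $Q$, and set $v=1-\min(\chi_4,2-2|b|)$. Use the advice for the ARFIMA kernel $G$. The correctness and length parts of Lemma 3 still hold.

The input now enters only through $\operatorname{clip}(u,1)=\phi(u)-\phi(-u)$, which two extra units compute. Their one-step delay is harmless, because a cell ignores its first input. All other units in Lemma 1 then take bounded values. By positive homogeneity we rescale them into $[0,1]$, where ReLU and $\phi$ give the same values. Take $g=\operatorname{clip}(\cdot,40m)$. The hidden state is bounded, so reachable solutions exist.

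**Bits and clock.** Each cycle begins by resetting the latch to zero. Changing the signs of all inputs in one cycle therefore flips its bit, and leaves the clock and the other bits unchanged. So the bits are independent fair signs, independent of the clock. In particular, (4) holds.

Each cycle enters $[3,4)$ with $b=0$ and then moves exactly to $\theta=4$. With probability bounded below, $|b|\le1/2$ at that time and the next input sets $|b|=1$ without moving the clock. The cycle then ends exactly at $\theta=0$. Thus the clock regenerates, at intervals with exponential tails. If $n(t)$ is the number of completed cycles, the renewal law of large numbers gives $\mu>0$ such that
$$\max_{k\le n}|n(t+k)-n(t)-\mu k|=o(n)\tag{13}$$
in probability, uniformly in $t$.

**The limit.** By Lemma 2 and the argument for (12), $O_t-40N_{n(t)}$ is tame, where $N_n=\sum_kG(n-k)b_k$. Take a window of length $n$ that starts at a uniform time in $\{1,\dots,T\}$, and let $T\to\infty$ first. A tame error exceeds $n^{1/4}$ somewhere in the window with probability $O(1/n)$. The partial sums of $\varepsilon$ in the window are $O(\sqrt n)$ in probability.

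Given the clocks and the starting time, the $m$ copies are independent. In each, the increments of $N$ over the window converge in law, as $T\to\infty$, to the partial sums of the two-sided moving average $\sum_{k\ge1}\psi_kb_{i-k}$. Now apply the invariance principle and (13). The law of the normalized partial sum process of $y$ over the window tends, as $T\to\infty$ and then $n\to\infty$, to that of a fixed positive multiple of fractional Brownian motion.

For fixed $n$, this process is a continuous function of finitely many coordinates. So every reachable solution has the stated limit. Variance is lower semicontinuous under weak convergence, hence $\operatorname{Var}(\sum_{t\le n}y_t)\ge cn^{1+2d}$ for large $n$. This rules out $\sum_k|\gamma_y(k)|<\infty$. ∎

### A.8 Proof of Theorem 3

**(a)** Condition on the past at time $0$. Put $r=q+1$ and $\ell=\lfloor n/(2r)\rfloor$. For a unit vector $a\in\mathbb R^r$, consider the noise path that equals $a_i$ on $((r-i)\ell,(r-i+1)\ell]$ and is zero after time $r\ell$.

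The state $s_{r\ell+1}\in\mathbb R^q$ is continuous in $a$. By the Borsuk–Ulam theorem, it is the same for some pair $a$, $-a$. These two paths give the same $y_t$ for all $t>r\ell$. Since $\psi_k\sim k^{d-1}/\Gamma(d)$, their sums of $X_t$ over the $j$th subsequent block of length $\ell$ differ by
$$\frac{2\ell^{1+d}}{\Gamma(d)}\big((Ka)_j+o(1)\big),\qquad K_{ij}=\int_{i-1}^i\int_{j-1}^j(s+t)^{d-1}\,ds\,dt,$$
uniformly in $a$ and $1\le j\le r$.

We have $(s+t)^{d-1}=\Gamma(1-d)^{-1}\int_0^\infty e^{-sx}e^{-tx}x^{-d}dx$. So $K$ is the Gram matrix of $r$ linearly independent functions, and it is positive definite. Hence $\max_j|(Ka)_j|\ge c(q,d)>0$. On one of the two paths, the sum of $y-X$ over some block has modulus at least $c\ell^{1+d}$. By continuity, this persists with a smaller $c$ on an open set of noise paths, which has positive probability.

**(b)** Suppose that $n^{-H}\|\sum_{t=1}^n(y_t-X_t)\|_2\to0$ along a subsequence. By stationarity, the normalized sums of $y$ over $(0,n]$ and $(2n,3n]$ then have the same joint limit as those of $X$. This limit is Gaussian, with covariance a positive multiple of $3^{2H}-2\cdot2^{2H}+1>0$. Strong mixing forces its two coordinates to be independent, which is a contradiction. ∎
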